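\documentclass[10pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Laws}{\mathcal{P}}

\begin{document}
\title{\textbf{Loss of concentration of Gaussian random fields under quartic perturbations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Introduction}
A Gaussian field conditioned on a rare event often loses most of its randomness. High sea waves, hot spots in laser beams and intense structures in random flows are all modelled in this way. One conditions on a large value of some functional and looks for the shape that the field adopts. Since the functional is usually an approximation, it matters whether the predicted shape survives a small change in it.

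The classical example is a high maximum, near which the field follows its correlation function \cite{Adler}. Mounaix and Collet \cite{MC} showed that a field with a large $L^2$-norm concentrates onto the top eigenspace of its covariance $\hat C$. Sharma \cite{Sharma} and Mounaix \cite{M15} treated a general quadratic form $\Q=\langle\varphi|\hat O|\varphi\rangle$ of a vector field. Suppose that $\hat C$ and $\hat M=\hat C^{1/2}\hat O\hat C^{1/2}$ are trace class and that $\hat M$ has a positive eigenvalue. Then, given $\Q>u$ with $u\to\infty$, the profile $\varphi/\|\varphi\|_2$ concentrates onto a finite-dimensional space, the image under $\hat C^{1/2}$ of the top eigenspace of $\hat M$. Linear forms are considered in \cite{M17}. For more general functionals, Laplace's method gives asymptotics and limit laws under assumptions on the minimizers of the action \cite{ER1,ER2,HKP}.

Here we ask how far the result of \cite{Sharma,M15} extends to polynomials close to $\Q$. We show that it fails completely in degree four. Take any real field of infinite rank and any $\Q$ as above, and condition on
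\[
\Q(\varphi)-\tau\R(\varphi)>u,
\]
where $\R\geq0$ is a quartic form and $\tau>0$ is a coupling constant. Three things are evident about the conditional law of the profile: it is symmetric, it varies continuously with $u$, and it is carried by the closure of the set of directions where $\Q>0$. We prove that every family of laws with these three properties is produced by some $\R$, up to an error that can be prescribed at each threshold. In particular the limit law can be chosen at will. There is also a single $\R$ for which, at every $\tau>0$, every such law is a subsequential limit. We then prove that no polynomial of degree less than four has this last property, and neither has any $L^2$-continuous polynomial.

The closest earlier results that we know concern lattice spin systems at low temperature. Van Enter and Ruszel \cite{vER} and Chazottes and Hochman \cite{CH} constructed Gibbs measures with no zero-temperature limit, and Coronel and Rivera-Letelier \cite{CR} showed sensitivity to perturbations. Gayral, Sablik and Taati \cite{GST} prescribed the set of accumulation points, subject to connectedness and computability conditions. Gayral and Sablik \cite{GS} did so by perturbing a specially built potential with an arbitrary coupling. We borrow from this literature, in particular from \cite{vER}, the idea of a sequence of ever less likely wells that take over in turn. In our problem the field and the unperturbed functional are given, the perturbation must be a polynomial of fixed degree, and the law is prescribed at every threshold. The main difficulty is to control the relative probabilities of several wells on whole intervals of thresholds.

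Section 1 contains the definitions and three propositions, which are proved in Appendices A to C. Section 2 applies them to a large norm and to Adler's problem. Section 3 treats the local helicity of a random flow, with the verifications in Appendix D.

\section*{Abstract}
We consider a real centred Gaussian field with a trace class covariance of infinite rank, and a trace class quadratic form $\Q$ with a positive eigenvalue. Given $\Q>u$, the field is known to concentrate onto a finite-dimensional space. We prove that, for a suitable quartic form $\R\geq0$, the laws of the normalized field given $\Q-\R>u$, $u\geq1$, approximate with any prescribed continuous accuracy any continuous path of symmetric laws on the closure of the set of directions where $\Q>0$. One choice of $\R$ makes all these laws subsequential limits for $\Q-\tau\R$, for every $\tau>0$. The form $\R$ is continuous on a Hilbert space carrying the field. Among polynomials continuous on that space, this behaviour requires degree at least four and excludes continuity in $L^2$. We apply the result to a large norm, a high point value and a large local helicity.

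\tableofcontents

\section{Definitions and propositions}
\subsection{The field and the quadratic form}
All spaces are real. Let $\varphi$ be a centred Gaussian field, scalar or vector, whose Cameron--Martin space $H$ is infinite-dimensional. For a field in $L^2$, $H$ is the range of $\hat C^{1/2}$. From now on $\langle\cdot|\cdot\rangle$ and $|\cdot|$ denote the inner product and norm of $H$.

We use three further spaces. The quartic form will be continuous on $Y$, the quadratic form is continuous on $Z$, and the shape of the field is measured in $X$. We assume the following.
\begin{itemize}
\item[(S1)] $H\subset Y\subset Z$ are separable Hilbert spaces with continuous dense inclusions, the inclusion $Y\subset Z$ is compact, and $\varphi$ is a Gaussian vector in $Y$.
\item[(S2)] $\Q$ is a continuous quadratic form on $Z$ which takes a positive value. The map $J$ is a bounded linear map from $Z$ to a Banach space $(X,\|\cdot\|)$ and is injective on $H$.
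\item[(S3)] The eigenvalues $\mu_1\geq\mu_2\geq\dots>0$ of the covariance of $\varphi$ in $Y$ satisfy $\limsup_{k\to\infty}\mu_{k+m}/\mu_k>0$ for every $m$.
\end{itemize}
Typically $X=L^2$, the spaces $Y$ and $Z$ carry Sobolev norms, and $J$ is the inclusion. If (S3) fails then $\mu_k^{1/k}\to0$, so any exponential lower bound on $\mu_k$ implies (S3). Proposition 3 shows that suitable spaces always exist in the situation described in the Introduction.

A continuous form of degree $k$ on $Y$ is the diagonal of a bounded $k$-linear form. A continuous polynomial is a finite sum of such forms.

\subsection{Profiles and their laws}
The \emph{profile} of $y\in Z$ is $\Pi(y)=Jy/\|Jy\|$, defined when $Jy\neq0$. Thus $\Pi(\varphi)$ is defined almost surely. Put
\begin{equation}
\Sigma=\overline{\{\Pi(h):h\in H,\ \Q(h)>0\}}\subset X .
\end{equation}
Let $\Laws$ be the set of Borel probability measures on $\Sigma$ that are invariant under $p\mapsto-p$. We compare laws on the unit sphere of $\overline{JH}$ by the Kantorovich distance
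\[
\W(\nu,\nu')=\sup\Big\{\int f\,d\nu-\int f\,d\nu':\ f\text{ is $1$-Lipschitz}\Big\}.
\]
It is at most $2$ and it metrizes weak convergence.

If $F$ is a continuous polynomial on $Y$ which is unbounded above, then $\PP(F(\varphi)>u)>0$ for every $u$, because $\varphi$ has full support in $Y$. We write $\rho^F_u$ for the law of $\Pi(\varphi)$ given $F(\varphi)>u$.

\subsection{The problem}
Let $F=\Q-\R$ be unbounded above, with $\R\geq0$ a continuous quartic form on $Y$. Since $F$ is even and $F\leq\Q$, we have $\rho_u^F\in\Laws$ for $u\geq1$. Since a nonconstant polynomial of $\varphi$ has no atoms, $u\mapsto\rho_u^F$ is continuous. The question is whether anything more can be said in general, for instance when $\R$ is small.

We call $F$ \emph{universal} if every $\nu\in\Laws$ is the limit of $\rho^F_{u}$ along some sequence $u\to\infty$. The word follows Doeblin's universal laws for sums of independent variables. The open cone $\{\Q>0\}$ spans $H$. Hence, if $F$ is universal, the profile does not concentrate onto any proper closed subspace of $\overline{JH}$, whether of finite or infinite dimension.

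\subsection{Proposition 1}
This is the main result. Its proof occupies Appendix A.

\medskip
\textit{Assume (S1)--(S3). Let $(\nu_u)_{u\geq1}$ be a continuous path in $\Laws$ and let $\epsilon:[1,\infty)\to(0,\infty)$ be continuous. There is a continuous quartic form $\R\geq0$ on $Y$ such that $\Q-\tau\R$ is unbounded above for every $\tau>0$, and}
\begin{equation}
\W\big(\rho_u^{\Q-\R},\nu_u\big)\leq\epsilon(u)\qquad\textit{for all }u\geq1 .
\end{equation}
\textit{More generally, for the same $\R$,}
\begin{equation}\label{main}
\W\big(\rho_{u/\tau}^{\Q-\tau\R},\nu_u\big)\leq\epsilon(u)\qquad\textit{for all }u\geq1\textit{ and }1/u\leq\tau\leq u .
\end{equation}

\medskip
Two cases are worth recording. In both we take $\epsilon(u)=1/u$.
\begin{itemize}
\item[(a)] \emph{Any limit law occurs.} For each $\nu\in\Laws$ there is an $\R$ such that $\rho_u^{\Q-\tau\R}\to\nu$ as $u\to\infty$, for every $\tau>0$. Here the path is constant.
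\item[(b)] \emph{All laws occur for one functional.} There is an $\R$ such that $\Q-\tau\R$ is universal for every $\tau>0$. Indeed $\Laws$ is convex and separable, so a piecewise linear path can visit each member of a countable dense set at arbitrarily large times.
\end{itemize}

\subsection{Proposition 2}
The next statement shows that three features of example (b) cannot be avoided. It is proved in Appendix B.

\medskip
\textit{Assume (S1) and (S2), and let $F$ be a universal continuous polynomial on $Y$. Then:}
\begin{itemize}
\item[(i)] \textit{$F$ has degree at least four;}
\item[(ii)] \textit{$F$ is unbounded on $\{h\in H:\|Jh\|\leq1\}$, so it is not continuous for the norm in which the profile is measured;}
\item[(iii)] \textit{if $F\leq\Q$, then $\liminf_{u\to\infty}u^{-1}\log\PP(F(\varphi)>u)=-\infty$.}
\end{itemize}

\subsection{Proposition 3}
Finally we connect our assumptions with those of \cite{Sharma,M15}. The proof is in Appendix C.

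\medskip
\textit{Let $\varphi$ be a centred Gaussian field in $L^2(\Lambda;\mathbb R^N)$ whose covariance $\hat C$ is trace class of infinite rank. Let $\Q$ be a quadratic form whose operator $\hat M$ is trace class and has a positive eigenvalue. Then there are $Y$, $Z$ and $J$ satisfying (S1)--(S3) with $X=L^2(\Lambda;\mathbb R^N)$, for which the profile is $\varphi/\|\varphi\|_2$.}

\section{Application: a large norm and Adler's problem}
Let $\Lambda\subset\mathbb R^d$ be a bounded smooth domain and let $\varphi$ be a scalar field with paths in the Sobolev space $W^{s,2}(\Lambda)$, $s>0$. Suppose that its covariance on $L^2(\Lambda)$ is injective, with eigenvalues bounded below by an exponential sequence. Take $X=L^2(\Lambda)$ and let $Y$ be the closure of $H$ in $W^{s,2}$. By the min-max principle the eigenvalues in $Y$ dominate a fixed multiple of those in $L^2$. Thus (S3) holds.

Consider first $\Q=\|\varphi\|_2^2$, with $Z=L^2$. Here $\Sigma$ is the whole unit sphere of $L^2$. By Proposition 1 there is a quartic form with
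\begin{equation}
0\leq\R(y)\leq\|y\|_{W^{s,2}}^4\qquad(y\in Y)
\end{equation}
such that, for every $\tau>0$, the laws of $\varphi/\|\varphi\|_2$ given $\|\varphi\|_2^2-\tau\R(\varphi)>u$ accumulate at every symmetric law on that sphere. For Brownian motion on $(0,1)$ this holds for each $s\in(0,1/2)$. By Proposition 2(ii) it is false for $s=0$, so the regularity threshold is exact.

Next let $0\in\Lambda$, $s>d/2$ and $\Q=\varphi(0)^2$, with $\EE\varphi(0)^2>0$. Let $Z$ be the closure of $H$ in $W^{s',2}$, where $d/2<s'<s$. The functions with $h(0)\neq0$ are dense in $H$, so $\Sigma$ is again the whole sphere. Without perturbation the limiting profile is, up to sign, the normalized correlation function $C(\cdot,0)$. By case (a), a quartic correction with arbitrarily small coupling can replace it by any unit vector of $L^2$, again up to sign. That vector may even vanish in a neighbourhood of the origin.

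\section{Application: local helicity of a random flow}
Let $\Lambda\subset\mathbb R^3$ be a ball centred at the origin. Consider on $\Lambda$ the homogeneous, isotropic, incompressible Gaussian flow $v$ with covariance
\begin{equation}\label{flow}
C_{ij}(x)=\int\cos(k\cdot x)\Big(\delta_{ij}-\frac{k_ik_j}{|k|^2}\Big)\,\mathcal E(|k|)\,d^3k .
\end{equation}
We assume $\mathcal E\geq0$ and $0<\int(1+|k|^8)\,\mathcal E(|k|)\,d^3k<\infty$. The quadratic form is the local helicity
\[
\Q(v)=v(0)\cdot(\nabla\times v)(0).
\]
Given $\Q>u$, the flow approaches a fixed helical structure whose axis is random \cite{Sharma,M15}.

Take $X=L^2(\Lambda;\mathbb R^3)$, and let $Y$ and $Z$ be the closures of $H$ in $W^{4,2}$ and $W^{3,2}$. We check in Appendix D that (S1)--(S3) hold. We also show there that $Y$ contains the restriction of every smooth divergence-free field on $\mathbb R^3$, and that $\Sigma$ contains the profile of every nonzero element of $Y$.

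Hence, for each smooth divergence-free field $w$ on $\mathbb R^3$ that is not zero on $\Lambda$, there is a continuous quartic form $\R\geq0$ on $Y$ with the following property. For every $\tau>0$, given $\Q(v)-\tau\R(v)>u$,
\begin{equation}
\frac{v}{\|v\|_2}\longrightarrow\pm\frac{w}{\|w\|_2}\qquad(u\to\infty)
\end{equation}
in law in $L^2$, with a fair random sign. The helicity at the origin still exceeds $u$. Nevertheless $w$ can be a uniform flow, or a flow whose helicity is negative everywhere. By case (b), another choice of $\R$ makes all these profiles appear along different sequences of thresholds.

\section{Conclusions and perspectives}
For real fields of infinite rank, the concentration theorem of \cite{Sharma,M15} has no extension to all functionals $\Q-\R$ with $\R$ a small nonnegative quartic form. Up to an arbitrarily small error, the conditional laws of the profile obey only the evident constraints of symmetry, continuity and support. The least degree of a universal polynomial is exactly four.

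The form $\R$ that we construct is nonlocal and is adapted to the field and to the path. The conditioning events are also extremely rare, as Proposition 2(iii) shows they must be in the universal case. We do not know which paths can occur for a homogeneous field on a torus if $\R$ has to be translation invariant, or has to be the integral of a local density.

\appendix
\section{Proof of proposition 1}
We build $\R$ so that $\{\Q-\R>1\}$ is contained in a disjoint union of cells, each of which nearly fixes the profile up to sign. The cells are grouped in finite blocks. At a given threshold the early blocks do not meet the conditioning event and the late ones are negligible, so that two blocks remain. The cells of one block have almost equal probabilities. This last point needs care because $\Q$ has no symmetry exchanging the cells. We give each cell a free angle, which absorbs the differences.

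\subsection{Choice of modes}
We identify the dual spaces with subspaces $Z^*\subset Y^*\subset H$. Thus $h\in Y^*$ means that $\langle h|\cdot\rangle$ extends continuously to $Y$, and $\|h\|_{Y^*}$ is the norm of the extension; similarly for $Z$. The space $Z^*$ is dense in $H$, and the inclusion $Z^*\subset Y^*$ is compact. For $h\in Y^*$ we have $\EE[\langle h|\varphi\rangle\varphi]=h$.

The Karhunen--Lo\`eve expansion in $Y$ provides an orthonormal basis $(\chi_k)$ of $H$ such that
\begin{equation}\label{KL}
\Big\|\sum t_k\chi_k\Big\|_Y^2=\sum\mu_kt_k^2,\qquad
\Big\|\sum t_k\chi_k\Big\|_{Y^*}^2=\sum t_k^2/\mu_k .
\end{equation}

The first lemma realizes given profiles by vectors of equal Gaussian cost.

\begin{lemma}\label{targets}
Let $E\subset H$ be a finite-dimensional subspace with $E\cap Z^*=\{0\}$. Let $p_1,\dots,p_m\in\Sigma$ and $\delta>0$. There are $g_1,\dots,g_m\in Z^*\cap E^\perp$ with
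\[
\Q(g_j)=2,\qquad |g_1|=\dots=|g_m|,\qquad\|\Pi(g_j)-p_j\|<\delta .
\]
\end{lemma}
\begin{proof}
As $Z^*$ is dense in $H$ and $E^\perp$ is closed of finite codimension, $D=Z^*\cap E^\perp$ is dense in $E^\perp$. An element of $Z^*$ that annihilates $D$ therefore lies in $E$, and is zero. So $D$ is dense in $Z$.

Choose an open ball $U_j$ of $Z$ on which $\Q>0$, $J\neq0$ and $\|\Pi-p_j\|<\delta$. Bounded subsets of $H$ are precompact in the infinite-dimensional space $Z$, so $|\cdot|$ is unbounded on $U_j\cap D$. The function $|g|^2/\Q(g)$ is then unbounded on this convex set, and it is continuous along segments. It thus takes every sufficiently large value. Choose a value common to all $j$, and multiply the resulting vectors by positive constants to obtain $\Q(g_j)=2$.
\end{proof}

The second lemma provides auxiliary modes which, at amplitude $\eta^{-1/2}$, are small in $Z$ but easily detected in $Y$.

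\begin{lemma}\label{aux}
Let $E\subset Y^*$ be a finite-dimensional subspace, $m\geq1$ and $\kappa,\eta^*>0$. There are $\eta\in(0,\eta^*)$ and orthonormal vectors $e_1,\dots,e_m\in Y^*\cap E^\perp$, linearly independent modulo $Z^*+E$, such that
\[
\|e_i\|_Z<\kappa\sqrt\eta,\qquad\sqrt\eta\,\|e_i\|_{Y^*}<\kappa .
\]
\end{lemma}
\begin{proof}
Let $m'=m+\dim E$. By (S3) there are $c>0$ and arbitrarily large $k$ with $\mu_{k+m'}\geq c\mu_k$. Let $\omega_k>0$ be the supremum of $\|y\|_Z/\|y\|_Y$ on the span of the $\chi_l$, $l\geq k$. Compactness gives $\omega_k\to0$. Choose orthonormal $e_1,\dots,e_m$ in $E^\perp\cap\operatorname{span}(\chi_k,\dots,\chi_{k+m'})$ and put $\eta=\omega_k\mu_k$. By (\ref{KL}),
\[
\|e_i\|_Z/\sqrt\eta\leq\sqrt{\omega_k},\qquad\sqrt\eta\,\|e_i\|_{Y^*}\leq\sqrt{\omega_k/c}.
\]
For large $k$ this gives everything except the independence.

The sum of $Z^*$ and a finite-dimensional space is $\sigma$-compact in $Y^*$. By Baire's theorem its complement is dense in the closed infinite-dimensional subspace $Y^*\cap E^\perp$. We can therefore move the $e_i$ one after another within this subspace, by arbitrarily small amounts, so that $e_i\notin Z^*+E+\operatorname{span}(e_1,\dots,e_{i-1})$. The Gram--Schmidt procedure restores orthonormality without changing the span. If the moves are small enough, the strict inequalities persist.
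\end{proof}

\subsection{Construction of the quartic form}
We first discretize the path. For each integer $l\geq1$, cut $[l,l+1]$ into finitely many intervals on which $\nu_u$ oscillates by at most $\frac14\min_{[1,l+2]}\epsilon$. Call the endpoints $1=u_0<u_1<\cdots$. For $n\geq1$ put $I_n=[u_{n-2},u_n]$, with $u_{-1}=1$, and
\[
\epsilon_n=\min_{I_n}\epsilon,\qquad\delta_n=\tfrac1{40}\min(\epsilon_n,1).
\]
The oscillation of $\nu_u$ on $I_n$ is at most $\epsilon_n/2$.

Take disjoint finite index sets $B_n$, of size $m_n\geq1$, and points $p_j\in\Sigma$ for $j\in B_n$, with repetitions allowed. Let $\sigma_n$ be the law of $\pm p_j$, where $j$ is uniform in $B_n$ and the sign is fair and independent. Laws of this type are dense in $\Laws$, so we can require $\W(\sigma_n,\nu_{u_n})\leq\epsilon_n/4$. Then
\begin{equation}\label{discrete}
\W(\sigma_n,\nu_u)\leq\tfrac34\epsilon(u),\qquad\delta_n\leq\tfrac1{40}\epsilon(u)\qquad(u\in I_n).
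\end{equation}

We now choose vectors $g_j,e_j,f_j$ for $j\in B_n$, by induction on $n$. Let $E_{n-1}$ be the span of the $e_i,f_i$ of the earlier blocks, with $E_0=\{0\}$. The induction maintains $E_{n-1}\cap Z^*=\{0\}$. Stage $n$ has three steps.
\begin{enumerate}
\item Apply Lemma \ref{targets} to $E_{n-1}$, $(p_j)_{j\in B_n}$ and $\delta_n$. This gives vectors $g_j$ with a common norm $|g_j|=\Gamma_n$. Put
\[
A_n=2+\max_{j\in B_n}\big(\|g_j\|_Z+|g_j|+\|g_j\|_{Z^*}+\|Jg_j\|^{-1}\big).
\]
\item Choose $L_n\geq\max\{2^nm_nA_n^2,\ L^*(A_n,u_n,\delta_n)\}$, where the function $L^*$ comes from Lemma \ref{equal} below.
\item Apply Lemma \ref{aux} to the span of $E_{n-1}$ and all the $g_i$ chosen so far, with $m=2m_n$, $\kappa^2=2^{-n-1}/(m_nL_n)$ and $\eta^*=\eta_n^*$. This gives a number $\eta_n$ and vectors which we name $e_j,f_j$, $j\in B_n$. The bound $\eta_n^*$ is fixed in (\ref{eta}) below and does not depend on stages $n,n+1,\dots$
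\end{enumerate}
The independence in Lemma \ref{aux} gives $E_n\cap Z^*=\{0\}$. The whole family $\{e_j,f_j\}$ is orthonormal and is orthogonal to every $g_i$.

Throughout, $i,j$ index cells and $n,k$ index blocks. For $j\in B_n$ we write $L_j,A_j,\eta_j$ for $L_n,A_n,\eta_n$, and we put $c_j=u_n-\frac1{200}$. For $y\in Y$ define
\begin{gather*}
a_j=\sqrt{\eta_j}\,\langle e_j|y\rangle,\qquad b_j=\sqrt{\eta_j}\,\langle f_j|y\rangle,\qquad s_j=a_j^2+b_j^2,\\
S=\sum_js_j,\qquad T=\sum_jL_js_j .
\end{gather*}
Step 3 gives $S\leq T\leq\|y\|_Y^2$. It also gives
\begin{equation}\label{small}
\|e_j\|_Z/\sqrt{\eta_j}\leq L_j^{-1/2},\qquad\|f_j\|_Z/\sqrt{\eta_j}\leq L_j^{-1/2}.
\end{equation}
Step 2 gives $L_j\geq8$ and $\sum_jA_j^2/L_j\leq1$. By the Cauchy--Schwarz inequality, for any set $I$ of indices,
\begin{equation}\label{CS}
\sum_{i\in I}A_i\sqrt{s_i}\leq\Big(\sum_{i\in I}L_is_i\Big)^{1/2}.
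\end{equation}
Put $\alpha_j=g_j+e_j/\sqrt{\eta_j}$ and $\beta_j=f_j/\sqrt{\eta_j}$, so that $\|\alpha_j\|_Z+\|\beta_j\|_Z\leq A_j$. Define $z\in Z$ by
\begin{equation}\label{coord}
y=z+\sum_j(a_j\alpha_j+b_j\beta_j).
\end{equation}
By (\ref{CS}) the series converges absolutely in $Z$. The map $y\mapsto z$ is linear, with $\|z\|_Z\leq\|y\|_Z+\|y\|_Y$.

The quartic form is
\begin{equation}\label{R}
\R=50(\Q-S)^2+\sum_j\frac{s_j^2}{4c_j}+T\|z\|_Z^2+\sum_{i\neq j}L_iL_js_is_j ,
\end{equation}
where the last sum is over ordered pairs. Each of the four terms is a continuous quartic form on $Y$, and
\begin{equation}\label{bound}
0\leq\R(y)\leq C_0\|y\|_Y^4 ,
\end{equation}
where $C_0$ does not depend on any of the choices made above. Put $F=\Q-\R$. Completing the square gives
\begin{align}
F&=G-50\big(\Q-S-\tfrac1{100}\big)^2,\label{F}\\
G&=\tfrac1{200}+S-\sum_j\frac{s_j^2}{4c_j}-T\|z\|_Z^2-\sum_{i\neq j}L_iL_js_is_j .\label{G}
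\end{align}
The function $G$ depends only on $z$ and the $s_j$. It is invariant under permutations of the $s_j$ within a block.

It is convenient to let the coordinates $(a,b,z)$ range freely over all sequences with $T<\infty$ and all $z\in Z$, and to define $y\in Z$ by (\ref{coord}). Then $\Q$, $J$, $F$ and $G$ are functions of these coordinates. They agree with the earlier definitions at the coordinates of a point of $Y$.

\subsection{The cells}
\begin{lemma}\label{cells}
The set $\{G>1\}$ is the disjoint union of the cells $\Omega_j=\{G>1,\ s_j>\frac12\}$. On $\Omega_j$, with $j\in B_n$,
\begin{equation}\label{thin}
\|z\|_Z^2+\sum_{i\neq j}L_is_i\leq\frac2{L_n}
\end{equation}
and
\begin{equation}\label{ceiling}
G\leq\frac1{200}+s_j-\frac{s_j^2}{4c_j}\leq u_n,\qquad s_j<4u_n .
\end{equation}
\end{lemma}
\begin{proof}
If $G>1$, then $S>0.99$ and the three subtracted terms in (\ref{G}) add up to less than $S$. Let $s_j$ be the largest of the $s_i$. The last term of (\ref{G}) is at least $4(S^2-\sum_i s_i^2)\geq4S(S-s_j)$. Hence $S-s_j<\frac14$. It follows that $s_j>\frac12$, that no other $s_i$ exceeds $\frac14$, and that $S<2s_j$. Keeping some of the subtracted terms that contain $s_j$, we get
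\[
L_js_j\Big(\|z\|_Z^2+2\sum_{i\neq j}L_is_i\Big)<S<2s_j ,
\]
which gives (\ref{thin}). Next, $2L_js_j\sum_{i\neq j}L_is_i\geq S-s_j$, which gives the first inequality of (\ref{ceiling}). The second holds because the maximum of $s-s^2/(4c_j)$ is $c_j$. The third follows from the first and $G>1$.
\end{proof}

\subsection{Comparison of the cells in a block}
Put $\psi=\sqrt\tau\,\varphi$, and write $\PP_\tau$ for the law of its coordinates $(a,b,z)$. We have
\begin{equation}\label{scaling}
\Pi(\psi)=\Pi(\varphi),\qquad F(\psi)=\tau\,(\Q-\tau\R)(\varphi).
\end{equation}
So (\ref{main}) is a statement about the law of $\Pi$ under $\PP_\tau$, given $F>u$.

The variables $a_j,b_j$ are independent centred Gaussians of variance $\tau\eta_j$. They are independent of the centred Gaussian vector
\[
\psi^\perp=\psi-\sum_j\big(\langle e_j|\psi\rangle e_j+\langle f_j|\psi\rangle f_j\big)\in Z .
\]
By (\ref{coord}), $z=\psi^\perp-g(a)$, where $g(a)=\sum_ia_ig_i$. This series converges in $Z^*$ by (\ref{CS}), and its sum is orthogonal to all $e_j,f_j$. Any $g\in Z^*$ with this orthogonality satisfies $\EE[\langle g|\psi^\perp\rangle\psi^\perp]=\tau g$. Let $\PP^0_\tau$ be the law of $(a,b,\psi^\perp)$, which is a product measure. The Cameron--Martin formula \cite[Section 2.4]{Bog}, applied for fixed $(a,b)$, gives
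\begin{equation}\label{CM}
\Delta:=\frac{d\PP_\tau}{d\PP_\tau^0}=\exp\Big(-\frac{\langle g(a)|z\rangle}{\tau}-\frac{|g(a)|^2}{2\tau}\Big).
\end{equation}

\begin{lemma}\label{equal}
There is a number $L^*=L^*(A_n,u_n,\delta_n)$, depending otherwise only on the norms of $\Q$ and $J$ on $Z$, such that the following hold when $L_n\geq L^*$, $u\geq1$ and $1/u_n\leq\tau\leq u_n$.
\begin{itemize}
\item[(i)] On $\Omega_j\cap\{F>u\}$, $j\in B_n$, we have $a_j\neq0$, $Jy\neq0$ and $\|\Pi(y)-\operatorname{sgn}(a_j)p_j\|\leq2\delta_n$.
\item[(ii)] There is a number $P_n(u,\tau)\geq0$ such that, for all $j\in B_n$,
\[
e^{-\delta_n}P_n(u,\tau)\leq\PP_\tau(\Omega_j\cap\{F>u\})\leq e^{\delta_n}P_n(u,\tau).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Put $\zeta=L_n^{-1/2}$. The constants in $O(\zeta)$ depend only on $A_n$, $u_n$ and the norms of $\Q$ and $J$. We choose $L^*$ so that $\zeta$ is as small as needed below.

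Fix a point of $\Omega_j$ and write $(a_j,b_j)=\sqrt s\,(\cos\theta,\sin\theta)$. By Lemma \ref{cells}, $\frac12<s<4u_n$. Let $\theta$ vary while $s$ and all other coordinates stay fixed. Then $G$ is constant, so the whole circle lies in $\Omega_j$. By (\ref{small}), (\ref{CS}) and (\ref{thin}),
\begin{equation}\label{rest}
y=a_jg_j+r,\qquad\|r\|_Z+\|\partial_\theta r\|_Z=O(\zeta),\qquad S-s=O(\zeta).
\end{equation}
Define
\[
x(\theta)=\Q(y)-S-\tfrac1{100},\qquad x_0(\theta)=s\cos2\theta-\tfrac1{100}.
\]
Since $\Q(g_j)=2$ and $2a_j^2-s=s\cos2\theta$, (\ref{rest}) gives
\begin{equation}\label{close}
x=x_0+O(\zeta),\qquad x'=x_0'+O(\zeta).
\end{equation}
For small $\zeta$ we therefore have $|x-s\cos2\theta|\leq\frac1{50}\leq s/25$.

By (\ref{F}), $F>u$ is equivalent to $|x(\theta)|<w$, where
\[
w=\big((G-u)_+/50\big)^{1/2}.
\]
From (\ref{ceiling}) we get $G-u<s$, and so $w<s/5$ because $s>\frac12$. Thus $F>u$ forces $|\cos2\theta|<\frac15+\frac1{25}<\frac12$. In that case $a_j^2>\frac18$, and (\ref{rest}) gives $\Pi(y)=\operatorname{sgn}(a_j)\Pi(g_j)+O(\zeta)$. This proves (i).

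We turn to (ii). By (\ref{CS}) and (\ref{thin}), the vector $g(a)-a_jg_j$ is $O(\zeta)$ both in $H$ and in $Z^*$, and $\|z\|_Z=O(\zeta)$. Hence on the circle
\begin{equation}\label{density}
\Delta=e^{O(\zeta)}\Delta_0(\theta),\qquad\Delta_0(\theta)=\exp\Big(-\frac{s\,\Gamma_n^2\cos^2\theta}{2\tau}\Big).
\end{equation}

Both $\{|x|<w\}$ and $\{|x_0|<w\}$ lie in the four arcs where $|\cos2\theta|\leq\frac12$. On each arc $|x_0'|\geq\sqrt3\,s\geq\sqrt3/2$, so $x$ and $x_0$ are strictly monotone there. At the two ends of an arc, each of them takes values of opposite signs and of modulus at least $s/2-s/25>w$. Their inverse functions $\theta(t)$ and $\theta_0(t)$ on the arc are thus defined for $|t|\leq w$. By (\ref{close}) they differ by $O(\zeta)$. The logarithms of $\Delta_0$ and $|x_0'|$ have bounded derivatives on the arcs, with bounds depending only on $A_n$ and $u_n$. Changing variables and using (\ref{close}) and (\ref{density}), we find
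\begin{align*}
\int_0^{2\pi}\mathbf 1_{\{F>u\}}\,\Delta\,d\theta
&=\sum_{\rm arcs}\int_{-w}^w\frac{\Delta(\theta(t))}{|x'(\theta(t))|}\,dt\\
&=e^{O(\zeta)}\sum_{\rm arcs}\int_{-w}^w\frac{\Delta_0(\theta_0(t))}{|x_0'(\theta_0(t))|}\,dt
=:e^{O(\zeta)}\,\Phi(s,w).
\end{align*}
The error is multiplicative and is uniform however small $w$ is. The function $\Phi$ depends on $\tau$ and $\Gamma_n$, but not on $j\in B_n$.

Under $\PP_\tau^0$ the angle $\theta$ is uniform, and it is independent of $s_j$ and of the other coordinates. So (\ref{CM}) yields
\[
\PP_\tau(\Omega_j\cap\{F>u\})=e^{O(\zeta)}\,\frac1{2\pi}\,\EE^0_\tau\big[\mathbf 1_{\Omega_j}\Phi(s_j,w)\big].
\]
Both $\PP^0_\tau$ and $G$ are invariant under permutations of $B_n$. The last expectation is therefore the same for all $j\in B_n$, which proves (ii).
\end{proof}

\subsection{The later blocks}
Nothing so far depends on the bounds $\eta_n^*$. To choose them we need a lower bound that later stages cannot spoil.

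\begin{lemma}\label{lower}
For every $n$ there is $q_n>0$, determined by stages $1,\dots,n+1$, such that
\[
\PP_\tau(F>u_n)\geq q_n\qquad(1/u_n\leq\tau\leq u_n),
\]
however the later stages are carried out.
\end{lemma}
\begin{proof}
Take $j\in B_{n+1}$ and consider the vectors
\[
y_\theta=\sqrt{2c_j}\,(\cos\theta\;\alpha_j+\sin\theta\;\beta_j)\in H .
\]
By orthogonality their coordinates are $(a_j,b_j)=\sqrt{2c_j}\,(\cos\theta,\sin\theta)$, with $s_i=0$ for $i\neq j$ and $z=0$. This holds whatever the later stages are. Hence $G(y_\theta)=u_{n+1}$, and the circle lies in $\Omega_j$.

The proof of Lemma \ref{equal} shows that $x(\theta)=\Q(y_\theta)-2c_j-\frac1{100}$ changes sign. Fix a zero of this function and let $y^*$ be the corresponding vector. Then $F(y^*)=u_{n+1}>u_n$. By (\ref{bound}) and polarization, the Lipschitz constant of $F$ on the unit ball of $Y$ centred at $y^*$ has a bound that is independent of the later stages. So $F>u_n$ on an open ball $U$ of $Y$ determined by the first $n+1$ stages. The function $\tau\mapsto\PP(\sqrt\tau\varphi\in U)$ is positive and lower semicontinuous. Let $q_n$ be its minimum on $[1/u_n,u_n]$.
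\end{proof}

Put $\eta_1^*=\eta_2^*=1$. At the start of stage $k\geq3$ the numbers $q_1,\dots,q_{k-2}$ are known, and we choose $\eta_k^*>0$ so that
\begin{equation}\label{eta}
m_k\exp\Big(-\frac1{4u_k\eta_k^*}\Big)\leq2^{-k}\min_{n\leq k-2}\delta_nq_n .
\end{equation}
This completes the construction. For $j\in B_k$ we have $\PP_\tau(s_j>\frac12)=\exp(-1/(4\tau\eta_k))$. Therefore
\begin{equation}\label{late}
\sum_{k\geq n+2}\ \sum_{j\in B_k}\PP_\tau(\Omega_j)\leq\delta_nq_n\qquad(\tau\leq u_n).
\end{equation}

\subsection{End of the proof}
By Lemma \ref{lower} and (\ref{scaling}), $\Q-\tau\R$ is unbounded above for every $\tau>0$.

Let $u\geq1$ and $1/u\leq\tau\leq u$. Choose $n$ with $u_{n-1}\leq u<u_n$, so that $u\in I_n\cap I_{n+1}$. Since $F\leq G$, the cells partition the event $\{F>u\}$. By (\ref{ceiling}), the blocks $k\leq n-1$ do not meet this event. By Lemma \ref{lower} and (\ref{late}), the blocks $k\geq n+2$ have conditional probability at most $\delta_n$.

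Let $k\in\{n,n+1\}$, and condition on $F>u$ together with the union of the cells of $B_k$, provided this event has positive probability. By Lemma \ref{equal}(ii), each cell then has probability at least $e^{-2\delta_k}/m_k$. So the index $j$ can be coupled with a uniform index in $B_k$ in such a way that they differ with probability at most $2\delta_k$. Each set $\Omega_j\cap\{F>u\}$ is symmetric, so on it the sign of $a_j$ is fair. By Lemma \ref{equal}(i), the conditional law of $\Pi$ is within $\W$-distance $2\delta_k+2\cdot2\delta_k=6\delta_k$ of $\sigma_k$.

The convexity of $\W$ and (\ref{discrete}) now give
\[
\W\big(\rho^{\Q-\tau\R}_{u/\tau},\nu_u\big)\leq\max_{k\in\{n,n+1\}}\big(6\delta_k+\W(\sigma_k,\nu_u)\big)+2\delta_n
\leq\Big(\frac6{40}+\frac34+\frac2{40}\Big)\epsilon(u)\leq\epsilon(u).
\]
This is (\ref{main}). \qed

\section{Proof of proposition 2}
We use two standard facts. The first is the Gaussian large deviation principle \cite[Section 4.9]{Bog}. For $U\subset Y$ put $\mathcal I(U)=\inf\{|h|^2/2:h\in U\cap H\}$. As $r\to\infty$, the upper limit of $r^{-2}\log\PP(\varphi/r\in U)$ is at most $-\mathcal I(U)$ if $U$ is closed, and its lower limit is at least $-\mathcal I(U)$ if $U$ is open.

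The second is the degree one case of the Carbery--Wright inequality \cite{CW}. There is an absolute constant $C_1$ such that every real random variable $\xi$ with a log-concave density satisfies
\begin{equation}\label{CW}
\PP\big(|\xi|\leq t\,(\EE\xi^2)^{1/2}\big)\leq C_1t\qquad(t>0).
\end{equation}

\subsection{A compactness obstruction}
\begin{lemma}\label{compact}
Suppose that there are $r_u\to\infty$ and $c,C>0$ such that, for all large $u$,
\[
\PP(F(\varphi)>u)\geq e^{-Cr_u^2},\qquad\{F>u\}\subset\{\|y\|_Y\geq cr_u\}.
\]
Then $F$ is not universal.
\end{lemma}
\begin{proof}
The ball $\mathcal B=\{h\in H:|h|^2\leq2C+2\}$ is compact in $Y$. For each $\gamma>0$, the probability that $\varphi/r_u$ is at $Y$-distance at least $\gamma$ from $\mathcal B$ is at most $\exp(-(C+1+o(1))r_u^2)$. Hence, given $F>u$, the distance from $\varphi/r_u$ to the compact set
\[
\mathcal K=\{h\in\mathcal B:\|h\|_Y\geq c/2\}
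\]
tends to zero in probability. Since $J$ does not vanish on $\mathcal K$, every limit law is carried by the compact set $\Pi(\mathcal K)$.

Take $h_0\in H$ with $\Q(h_0)>0$ and put $h=h_0+\mu_k^{-1/4}\chi_k$, with $\chi_k$ as in (\ref{KL}). As $k\to\infty$ we have $h\to h_0$ in $Y$ and $|h|\to\infty$. So for large $k$ we have $\Q(h)>0$, while no multiple of $h$ lies in $\mathcal K$. Because $J$ is injective on $H$, $\Pi(h)\notin\Pi(\mathcal K)$. The uniform law on $\{\pm\Pi(h)\}$ thus belongs to $\Laws$ and is not a limit law.
\end{proof}

If $F\leq\Q$, then $F(y)>u$ implies $\|y\|_Y\geq c\sqrt u$. Lemma \ref{compact} with $r_u=\sqrt u$ proves (iii).

\subsection{The degree}
Let $F$ be universal, of degree $k\geq1$ and with leading form $F_k\neq0$. Suppose that $F_k$ takes a positive value. Then $F_k>2$ on some open ball $U$ of $Y$, and $F(u^{1/k}y)>u$ for all $y\in U$ once $u$ is large. The large deviation lower bound and the estimate $|F(y)|\leq C(1+\|y\|_Y^k)$ show that Lemma \ref{compact} applies with $r_u=u^{1/k}$. This contradiction shows that
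\begin{equation}\label{neg}
F_k\leq0 .
\end{equation}
In particular $k$ is even.

Suppose that $k=2$. Then $F$ is concave, so the law of $\varphi$ given $F>u$ is log-concave. Choose linearly independent $p,q\in\Sigma$, and $\ell_1,\ell_2\in X^*$ with $\ell_1(p)=\ell_2(q)=1$ and $\ell_1(q)=\ell_2(p)=0$. Under the conditional law, each $\xi_i=\ell_i(J\varphi)$ has a log-concave density. Fix $t>0$ with $C_1t+t^2<\frac14$. If $\xi_1$ has the larger conditional second moment, then (\ref{CW}) and Chebyshev's inequality give
\[
\PP\big(|\xi_1|<t^2|\xi_2|\ \big|\ F>u\big)\leq C_1t+t^2<\tfrac14 .
\]
Otherwise the same holds with the indices exchanged. So for every $u$, one of the open sets $\{|\ell_1|<t^2|\ell_2|\}$ and $\{|\ell_2|<t^2|\ell_1|\}$ has $\rho^F_u$-measure less than $\frac14$. The uniform law on $\{\pm p,\pm q\}$ gives each of them measure $\frac12$, so it is not a limit law. This proves (i).

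\subsection{Continuity}
Suppose that $F$ is bounded on $\{h\in H:\|Jh\|\leq1\}$. Its homogeneous parts are then bounded there too. Hence $F=\tilde F\circ J$ on $Y$, where $\tilde F$ is a continuous polynomial on $\overline{JH}$. On $\{F>u\}$ the norm $\|Jy\|$ tends to infinity uniformly as $u\to\infty$. Dividing $F(y)>0$ by $\|Jy\|^k$ and using (\ref{neg}), we get for large $u$
\[
-C/\|Jy\|\leq\tilde F_k(\Pi(y))\leq0 .
\]
Every limit law is thus carried by $\{\tilde F_k=0\}$. By universality $\tilde F_k$ vanishes on $\Sigma$. Then $F_k$ vanishes on the nonempty open subset $\{\Q>0\}$ of $H$, so $F_k=0$. This contradiction proves (ii). \qed

\section{Proof of proposition 3}
We restrict the operators to the orthogonal complement of $\ker\hat C$. Then $\hat C^{1/2}$ is an isometry onto $H$, and $\Q(\hat C^{1/2}f)=(f,\hat Mf)_{L^2}$. The operator $\hat C+|\hat M|$ is positive, injective and trace class. Let $(\phi_k)$ be an orthonormal basis of its eigenvectors, with eigenvalues $\gamma_k>0$, and put $h_k=\hat C^{1/2}\phi_k$.

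Choose positive numbers $w_k\to\infty$ with $\sum w_k\gamma_k<\infty$, and put $\gamma_k'=k^{-2}+w_k\gamma_k$. Let $Z$ and $Y$ be the spaces of formal series $\sum t_kh_k$ for which
\[
\sum\gamma_kt_k^2<\infty\qquad\text{and}\qquad\sum\gamma'_kt_k^2<\infty
\]
respectively, these sums being the squared norms. The inclusion $Y\subset Z$ is compact because $\gamma_k/\gamma_k'\to0$. For $h=\hat C^{1/2}f\in H$,
\[
\|h\|_2^2+|\Q(h)|\leq\big(f,(\hat C+|\hat M|)f\big)_{L^2}=\|h\|_Z^2 .
\]
So $\Q$ extends continuously to $Z$, and the inclusion $H\subset L^2$ extends to a bounded map $J:Z\to L^2$. This gives (S2).

The field has an expansion $\varphi=\sum t_kh_k$, where the $t_k$ are independent standard Gaussians and are measurable linear functionals of the field. As $\sum\gamma_k'<\infty$, the series converges almost surely in $Y$, and $J$ maps its sum to the original field. We identify the two, which gives (S1). The expansion in any other orthonormal basis of $H$ also converges almost surely in $Y$. Using the basis obtained from the eigenvectors of $\hat M$, with eigenvalues $\lambda_i$ and coefficients $\tilde t_i$, we see that $\Q(\varphi)=\sum\lambda_i\tilde t_i^{\,2}$. This is the random variable considered in \cite{Sharma,M15}.

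Finally, the covariance eigenvalues in $Y$ are the $\gamma_k'$. Their decreasing rearrangement satisfies $\mu_k\geq k^{-2}$, which gives (S3). \qed

\section{Calculations for local helicity}
The moment assumption in (\ref{flow}) gives $\EE\|v\|^2_{W^{4,2}(\Lambda)}<\infty$. The inclusion $W^{4,2}\subset W^{3,2}$ is compact, and $W^{3,2}(\Lambda)\subset C^1(\bar\Lambda)$. This gives (S1) and (S2), apart from the existence of a positive value of $\Q$, which is shown below.

\medskip\noindent\textbf{The space $Y$.} Let $\ell$ be a continuous linear functional on $W^{4,2}(\Lambda;\mathbb R^3)$ that vanishes on $H$. It defines a vector distribution $\Theta$ supported in $\bar\Lambda$, and
\[
0=\EE\,\ell(v)^2=\int\frac{|k\times\hat\Theta(k)|^2}{|k|^2}\,\mathcal E(|k|)\,d^3k .
\]
The real analytic function $k\times\hat\Theta(k)$ vanishes on a set of positive measure, and hence everywhere. By Parseval's formula, $\Theta$ annihilates every smooth divergence-free field of compact support. Any smooth divergence-free field on $\mathbb R^3$ agrees near $\bar\Lambda$ with such a field, obtained by cutting off a vector potential. By the Hahn--Banach theorem its restriction to $\Lambda$ lies in $Y$.

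\medskip\noindent\textbf{Condition (S3).} Give $Y$ the squared norm $\sum_{l\leq4}\int_\Lambda|\nabla^lv|^2$. Rotations act isometrically on $Y$ and commute with the covariance, so they preserve its eigenspaces. For each $l\geq1$, the gradients of the homogeneous harmonic polynomials of degree $l$ lie in $Y$ and form an irreducible representation of dimension $2l+1$. Its orthogonal projection onto some eigenspace is nonzero, and is therefore injective. The multiplicities are thus unbounded. So for every $m$ we have $\mu_{k+m}=\mu_k$ for infinitely many $k$.

\medskip\noindent\textbf{The set $\Sigma$.} Let $w\in Y$ be nonzero. Choose $a,\omega\in\mathbb R^3$ with
\[
\big(w(0)+a\big)\cdot\big((\nabla\times w)(0)+\omega\big)=1 .
\]
The potential $\Psi(x)=\frac12a\times x-\frac14|x|^2\omega$ has curl $a+\frac12\omega\times x$, a field whose value at the origin is $a$ and whose curl is $\omega$. Let $\vartheta$ be a smooth function of compact support, equal to $1$ near the origin, and put
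\[
w_r=w+\nabla\times\big(\vartheta(x/r)\Psi(x)\big).
\]
Then $w_r\in Y$ and $\Q(w_r)=1$. As $r\to0$ the added term stays bounded and its support shrinks to a point, so $w_r\to w$ in $L^2$. Since $H$ is dense in $Y$, we have $\Pi(w_r)\in\Sigma$. Hence $\Pi(w)\in\Sigma$.

\end{document}
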